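\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cvl}{\stackrel{\mathcal{L}}{\rightarrow}}
\newcommand{\phiest}{\hat{\phi}_N}
\newcommand{\Zest}{\hat{Z}_N}

\begin{document}

\title{Beating the Monte Carlo rate in approximate Bayesian computation via quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buchholz and Chopin proved a central limit theorem for ABC (approximate Bayesian computation) with QMC (quasi-Monte Carlo) parameter values. Their error after $C$ simulations is still of order $C^{-1/2}$. We improve this rate by designing the random input of the simulator. For Markov jump processes simulated exactly by Gillespie's algorithm, with a moment condition on the number of jumps, the error becomes $\OO(C^{-2/3+\tau})$ for any $\tau>0$ under their regularity assumptions, and $\OO(C^{-1+\tau})$ for smooth models such as their Lotka--Volterra example. The estimator remains asymptotically normal. The exponents do not depend on the dimension of the parameter, and they are optimal among non-adaptive methods.
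\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC), which goes back to \citet{tavare}, replaces the evaluation of a likelihood by simulation. Parameter values are weighted according to how often the data they generate fall near the observed data. Markov jump processes, such as epidemic, predator--prey and chemical reaction models, are among its standard applications \citep{toni}.

\citet{bc} proposed to take the parameter values from a quasi-Monte Carlo (QMC) sequence. Building on \citet{okten}, they proved a central limit theorem with a reduced asymptotic variance. The rate of convergence is unchanged, because the simulator is still fed with independent variates. As they point out, QMC is hard to apply to a simulator that consumes a large or random number of variates.

Faster rates are known in related settings. \citet{niu}, \citet{bartuska} and \citet{duhe} treat generative models, nested integrals and self-normalised importance sampling, for regular functions of a fixed number of variates. For discontinuous integrands, \citet{hewang} improve the exponent by an amount of order $1/s$, where $s$ counts the axes to which the discontinuities are not parallel. For the algorithm of \citet{gillespie} this number is unbounded. Work on jump processes has therefore passed to discrete time, through uniformization \citep{hellander} or approximate tau-leaping \citep{beentjes,puchhammer}, often with the Array-RQMC method of \citet{llt}. The gains reported for such processes are mainly empirical. For arbitrary square integrable functions, an error $o_P(C^{-1/2})$ is attainable from $C$ evaluations, without any rate \citep{sugita}. We know of no polynomial improvement of the Monte Carlo rate for ABC with Gillespie's exact algorithm.

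In this paper we obtain such an improvement. We keep the estimator of Buchholz and Chopin, with $N$ parameter values and $M$ datasets per value, and make the $M$ datasets dependent. For jump processes this lowers the mean square error from order $N^{-1}M^{-1}$ to order $N^{-1}M^{-2+\tau}$, and the central limit theorem holds while $M$ grows as a power of $N$ (Theorem~\ref{th:main}). The main tool is a point set that has discrepancy $\OO(M^{-1+\tau})$ for all the comparisons Gillespie's algorithm can make, whatever the jump rates.

Section~\ref{sec:abc} recalls the theorem of Buchholz and Chopin and describes the simulators. Section~\ref{sec:qmc} constructs the point set. Section~\ref{sec:improved} contains the main theorem and the lower bounds. Examples are given in Section~\ref{sec:examples} and limitations in Section~\ref{sec:conclusion}. The proofs are in the Appendix.

\section{Approximate Bayesian computation}\label{sec:abc}

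\subsection{Importance sampling with QMC parameters}

Let $p$ be the prior density, $y^\star$ the data, $\delta$ a distance and $\epsilon\ge0$ a threshold. Write
\[
b(\theta)=\PP_\theta(\delta(y,y^\star)\le\epsilon),\qquad Z=\int p\,b>0 .
\]
We wish to compute the ABC posterior expectation $\phi_\epsilon=Z^{-1}\int\phi\,p\,b$. Let $q$ be a proposal density that is positive wherever $p$ is, and put $\rho=p/q$, $f=\rho b$ and $\bar\phi=\phi-\phi_\epsilon$. The parameter values are $\theta_n=\Gamma(\mathbf u_n)$, where $\Gamma$ maps the uniform law on $[0,1]^d$ to $q$. Given $\theta_{1:N}$, let $\hat L_n\in[0,1]$ be independent unbiased estimates of $b(\theta_n)$, and set
\begin{equation}\label{eq:est}
\Zest=\frac1N\sum_{n=1}^N\rho(\theta_n)\hat L_n,\qquad
\phiest=\frac1{N\Zest}\sum_{n=1}^N\rho(\theta_n)\hat L_n\phi(\theta_n),
\end{equation}
with $\phiest=0$ if $\Zest=0$. The result to be improved is the following.

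\begin{theorem}[{\citealp[Theorem 4]{bc}}]\label{th:bc}
Let $\phi$ and $\rho$ be bounded, let $(\mathbf u_n)$ be a low-discrepancy sequence, and let $f\circ\Gamma$ and $(\bar\phi f)\circ\Gamma$ have finite Hardy--Krause variation. If $\hat L_n$ is the proportion accepted among a fixed number $M$ of independent datasets, then
\[
N^{1/2}(\phiest-\phi_\epsilon)\cvl\mathcal N(0,\sigma^2/M),\qquad
\sigma^2=\frac1{Z^2}\int q\,\rho^2\bar\phi^2\,b(1-b).
\]
\end{theorem}

We use three assumptions, where $\|\cdot\|_j$ is the $L^j$ norm of a random variable.
\begin{itemize}
\item[(A1)] $\phi$ and $\rho$ are bounded.
\item[(A2)] There is $\alpha>1/2$ such that, for $g\in\{f,\bar\phi f\}$ and all $\tau>0$,
\[
\Big\|\frac1N\sum_{n=1}^N g(\theta_n)-\int gq\Big\|_2=\OO(N^{-\alpha+\tau}).
\]
\item[(A3)] $N^{-1}\sum_n\{\rho^2\bar\phi^2b(1-b)\}(\theta_n)\to Z^2\sigma^2$ in probability, and $\sigma^2>0$.
\end{itemize}

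By the Koksma--Hlawka inequality, the hypotheses of Theorem~\ref{th:bc} give (A2) with $\alpha=1$. This remains true after a random shift modulo one, which gives each $\theta_n$ the density $q$. If $f\circ\Gamma$ and $(\bar\phi f)\circ\Gamma$ have continuous mixed derivatives on $[0,1]^d$ up to order $\nu\ge1$ in each variable, then scrambled digital nets of order $\nu$ give (A2) with $\alpha=\nu+1/2$, for $N$ a power of two (\citealp{owen}, for $\nu=1$; \citealp{dick}).

Assumption (A3) identifies the variance in Theorem~\ref{th:bc} and excludes a degenerate limit. The convergence holds for equidistributed points when the summand is a Riemann integrable function of $\mathbf u$. We need (A3) only for asymptotic normality.

\subsection{Simulators}

A \emph{simulator} is a measurable map from $\theta$ and a sequence of independent uniform variates to a dataset $y$. We assume that the user can supply these variates. Rates of convergence require more structure, and the next definition abstracts Gillespie's direct method.

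A \emph{jump simulator} runs through $L$ stages, with durations $t_1,\dots,t_L\in(0,\infty]$, and produces events of $r$ types. Its \emph{record} $h$ lists, stage by stage, the types of the events so far. Each record has a rate $a(h)\in[0,\infty)$ and a partition of $[0,1]$ into $r$ possibly empty intervals $I_1(h),\dots,I_r(h)$. Both may depend on $\theta$ in any measurable way.

Stage $l$ starts a clock at zero and reads its own stream of independent variates $(U_{lj},E_{lj})_{j\ge1}$, where $U_{lj}$ is uniform and $E_{lj}$ is standard exponential. Step $j$ of the stage is as follows.
\begin{enumerate}
\item If $a(h)=0$, the stage ends.
\item Otherwise the clock advances by $E_{lj}/a(h)$. If it now exceeds $t_l$, the stage ends.
\item Otherwise the type $i$ such that $U_{lj}\in I_i(h)$ is appended to $h$.
\end{enumerate}
The dataset is a function of the final record. The total number of events is denoted by $J$ and is assumed finite almost surely.

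For a jump process observed at $L$ times, the stages are the intervals between observations. Restarting the clock at each observation is exact, by lack of memory. Taking $L=1$ and $t_1=\infty$ covers any program that makes a random number of $r$-way choices by inversion. Our methods never evaluate $a(h)$ or $I_i(h)$; they only run the simulator.

\section{Quasi-Monte Carlo for jump simulators}\label{sec:qmc}

Fix a depth $k\ge1$ and let $s=kL$. The \emph{head} of the input consists of the first $k$ pairs of each stream. It is a point $x=(U,E)\in[0,1]^s\times(0,\infty)^s$, whose law we call $\mu$. Let $\cA$ be the class of sets
\begin{equation}\label{eq:sets}
\Big\{(U,E):\ U\in B,\ \ \sum_{j=1}^kc_{lj}E_{lj}\le1\ \text{ for } l=1,\dots,L\Big\},
\end{equation}
where $B$ is a box (a product of intervals, possibly empty) and all $c_{lj}\ge0$. We seek heads $x_1,\dots,x_M$ with a small discrepancy
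\[
\cD=\sup_{A\in\cA}\Big|\frac1M\sum_{m=1}^M\ind\{x_m\in A\}-\mu(A)\Big| .
\]

For the class of all half-spaces, $M$ points in a $k$-dimensional cube have discrepancy at least of order $M^{-1/2-1/(2k)}$ \citep{alexander}. Restricting the directions is known to help in the plane; see \citet{beretti}. Here the normals lie in an orthant. We exploit this by placing the exponential variates on a few rays and spreading them finely along each ray. Radial integration is the idea of directional simulation \citep{deak,genz}, and its smoothing effect is akin to preintegration \citep{griewank}.

\subsection{Two building blocks}

The first lemma is a standard consequence of the theory of nets. We need its explicit dependence on the dimension. We write $|B|$ for the volume of $B$.

\begin{lemma}\label{lem:box}
For all $m,s\ge1$ there is a random set of $m$ points, each uniform on $[0,1]^s$, with the following property. For every $\tau\in(0,1)$ and every box $B$, the number of points in $B$ differs from $m|B|$ by at most $K^sm^\tau$, where $K$ depends only on $\tau$.
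\end{lemma}

The second lemma combines randomly rotated spherical rules \citep{genz} with Archimedes' projection, which \citet{kuperberg} used for cubature.

\begin{lemma}\label{lem:cub}
For all $s\ge1$ and $D\ge0$ there are $R\le\binom{3s+D}{D}$ fixed positive weights $\omega_i$ with sum one, and random nodes $z_i$, each uniform on $[0,1]^s$, such that $\sum_i\omega_iP(z_i)=\int_{[0,1]^s}P$ for every polynomial $P$ of total degree at most $D$.
\end{lemma}

\subsection{Ray designs and a discrepancy bound}

Let $G$ be the distribution function of the Gamma$(k,1)$ law. For $v\in(0,1)^s$, $u\in[0,1]^s$ and $u'\in(0,1)^L$, define $\Psi(v,u,u')=(U,E)$ by
\[
U=u,\qquad E_{lj}=G^{-1}(u'_l)\,\frac{\log v_{lj}}{\sum_{i=1}^k\log v_{li}} .
\]
The sum of independent standard exponential variables is independent of their proportions. Hence $\Psi$ maps the uniform law to $\mu$.

Cut each interval $[2^{-i-1},2^{-i}]$, $i\ge1$, into six equal parts, and cut $[1/2,1)$ symmetrically. A \emph{cell} is a product of $s$ of the resulting intervals. The cells tile $(0,1)^s$.

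\begin{algo}[Ray design with parameters $M,k,L$]\label{algo:ray}\leavevmode
\begin{enumerate}
\item Draw the rule of Lemma~\ref{lem:cub} with $D=\lceil\log_2M\rceil$. For each cell $Q$, let $v_{Q,i}$ be the node $z_i$ rescaled to $Q$. Put $\pi_{Q,i}=|Q|\omega_i$ and $m_{Q,i}=\lfloor M\pi_{Q,i}\rfloor$.
\item For each of the finitely many pairs with $m_{Q,i}\ge1$, draw $m_{Q,i}$ points $(u,u')\in[0,1]^{s+L}$ from Lemma~\ref{lem:box}, and output the heads $\Psi(v_{Q,i},u,u')$.
\item Repeat $M_0=M-\sum m_{Q,i}$ times: draw $(Q,i)$ with probability $(M\pi_{Q,i}-m_{Q,i})/M_0$, draw $(u,u')$ uniformly, and output $\Psi(v_{Q,i},u,u')$.
\end{enumerate}
\end{algo}

All the draws are independent. The allocation of points is that of residual resampling \citep{liuchen}.

\begin{theorem}\label{th:disc}
The heads produced by Algorithm~\ref{algo:ray} satisfy
\begin{equation}\label{eq:unbiased}
\EE\Big[\frac1M\sum_{m=1}^M\psi(x_m)\Big]=\int\psi\,\mathrm d\mu
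\end{equation}
for every bounded measurable $\psi$. For every $\tau\in(0,1)$ there is $K$, depending only on $\tau$, such that almost surely
\[
\cD\le K^{kL}M^{-1+\tau}.
\]
\end{theorem}

The exponent of $M$ is free of $k$, and the constant is only exponential in $k$. We may therefore take $k$ to be a small multiple of $\log M$.

\section{Improved ABC via ray designs}\label{sec:improved}

\subsection{Improved estimation of the acceptance probability}

Fix $\theta$. Each estimator below is the proportion $\tilde L_M$ accepted among $M$ dependent datasets.

We begin with an elementary device, which applies to every simulator and for which we claim no novelty. Splitting the binary digits of one uniform variate into infinitely many infinite subsequences yields a sequence of independent uniform variates. The \emph{stratified estimator} applies this splitting to $M$ independent variates, one uniform in each interval $((m-1)/M,m/M)$, and runs the simulator on the results.

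\begin{proposition}\label{prop:strat}
For every simulator, the stratified estimator is unbiased, $M\Var[\tilde L_M]\le b(1-b)$, and $M\Var[\tilde L_M]\to0$ as $M\to\infty$.
\end{proposition}

The \emph{ray estimator} runs a jump simulator on the $M$ heads of a ray design, each continued with independent variates.

\begin{proposition}\label{prop:ray}
For a jump simulator, the ray estimator is unbiased. For every $\tau\in(0,1)$ there is $K$, depending only on $(\tau,r,L)$, such that for all integers $M,k,\ell\ge1$,
\begin{align}
\Var[\tilde L_M]&\le\frac{\PP_\theta(J\ge k)}{4M}+\frac{K^k\ell^{2L}}{M^{2-2\tau}}+2\,\PP_\theta(J\ge\ell),\label{eq:var}\\
\|\tilde L_M-b(\theta)\|_4&\le K^kM^{-1+\tau}+\PP_\theta(J\ge k)^{1/4}.\label{eq:four}
\end{align}
\end{proposition}

These bounds are uniform in the rates, the distance and the threshold. From now on the ray estimator uses $k=1+\lfloor\eta\log M\rfloor$, where $\eta\in(0,1)$ is a tuning parameter.

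\subsection{Sequential simulation}

For Proposition~\ref{prop:ray} to give a variance near $M^{-2}$, the tail of $J$ must be very light. A much weaker condition suffices if the simulator can be stopped and restarted.

A \emph{reaction network} is a Markov jump process on an integer lattice, with a fixed starting point and $r$ possible increments. Its total rate at any point reachable in $j$ jumps is at most $A(1+j)^A$, for a constant $A\ge1$ free of $\theta$. The dataset is a function of its positions at $L$ fixed times, and $J$ counts the jumps up to the last of them. Mass-action models with bounded rate constants are of this form. We assume that Gillespie's algorithm can be called from any position for any duration. Each call is then a jump simulator with one stage.

The \emph{state} of a trajectory consists of its current position and its positions at the past observation times.

\begin{algo}[Sequential ray estimator]\label{algo:seq}
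Divide each of the $L$ observation intervals into $\lceil M^\eta\rceil$ equal steps, and let $k=\lceil10/\eta\rceil$. Start $M$ trajectories at the initial point. At each step, group the trajectories by state. Advance each group, of size $m$ say, with a fresh ray design with parameters $(m,k,1)$, continued with independent variates. Return the proportion accepted at the end.
\end{algo}

Balancing the moves of trajectories that share a state is the principle of Array-RQMC \citep{llt} and of rotor walks \citep{holroyd}. Ray designs make it effective in continuous time, with no discretisation bias and no knowledge of the rates.

\begin{proposition}\label{prop:seq}
For a reaction network with $\sup_\theta\EE_\theta J^j<\infty$ for every $j$, Algorithm~\ref{algo:seq} is unbiased, makes $\OO(M^{1+\eta})$ calls, and satisfies
\[
\sup_\theta\|\tilde L_M-b(\theta)\|_4=\OO(M^{-1+2\eta}).
\]
\end{proposition}

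\subsection{Improved estimation of posterior expectations}

In \eqref{eq:est} we now take, independently at each $\theta_n$,
\begin{equation}\label{eq:Lhat}
\hat L=\{(M-1)\tilde L_{M-1}+F\}/M,
\end{equation}
where $F$ is the acceptance indicator of one further independent run. This run keeps the variance $V(\theta)$ of $\hat L$ from being too small, since
\begin{equation}\label{eq:V}
V=\{(M-1)^2\Var[\tilde L_{M-1}]+b(1-b)\}/M^2\ \ge\ b(1-b)/M^2 .
\end{equation}
The counterpart of the variance $\sigma^2/M$ in Theorem~\ref{th:bc} is
\[
\sigma_N^2=\frac1{NZ^2}\sum_{n=1}^N\rho(\theta_n)^2\bar\phi(\theta_n)^2V(\theta_n).
\]

\begin{theorem}\label{th:main}
Assume (A1) and (A2). Let $0<\kappa<\alpha-1/2$, and let $N\to\infty$ with $2\le M\le N^\kappa$. Write $\mathcal E_N=\EE(\phiest-\phi_\epsilon)^2$.
\begin{enumerate}
\item[(i)] For any simulator, the stratified estimator gives $V\le b(1-b)/M$. If each $\theta_n$ has density $q$ and $M\to\infty$, then $\mathcal E_N=o(N^{-1}M^{-1})$.
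\item[(ii)] For a jump simulator with $\sup_\theta\EE_\theta e^{\lambda J}<\infty$ for some $\lambda>0$, the ray estimator with $\eta$ small enough gives $\mathcal E_N=\OO(N^{-1}M^{-1-\gamma})$ for some $\gamma>0$.
\item[(iii)] Suppose that either
\begin{enumerate}
\item[(a)] the ray estimator is used for a jump simulator with $\sup_\theta\EE_\theta e^{\lambda J}<\infty$ for every $\lambda$, or
\item[(b)] Algorithm~\ref{algo:seq} is used for a reaction network with $\sup_\theta\EE_\theta J^j<\infty$ for every $j$.
\end{enumerate}
Then, for every $\tau>0$ and all small enough $\eta$,
\[
\mathcal E_N=\OO(N^{-1}M^{-2+\tau}).
\]
\end{enumerate}
In each case $\EE\sigma_N^2/N$ obeys the same bound as $\mathcal E_N$. Assume in addition (A3) and, in cases (i) and (ii), that $\kappa<1/2$. Then
\begin{equation}\label{eq:clt}
N^{1/2}(\phiest-\phi_\epsilon)/\sigma_N\cvl\mathcal N(0,1).
\end{equation}
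\end{theorem}

Thus, in case (iii), the variance of Theorem~\ref{th:bc} is multiplied by $\OO(M^{-1+\tau})$. This changes the best choice of $M$. With Monte Carlo parameters $M=1$ is best \citep{bornn}, and in Theorem~\ref{th:bc} the choice is immaterial. Here $M$ should grow as a power of $N$.

\begin{corollary}\label{cor:cost}
In case (iii), for every $\tau>0$ one can choose $\eta$ and $M=M_N$ so that
\[
\|\phiest-\phi_\epsilon\|_2=\OO\big(C^{-2\alpha/(2\alpha+1)+\tau}\big),
\]
where $C$ is the total number of calls to the simulator. The exponent $2\alpha/(2\alpha+1)$ equals $2/3$ under the regularity assumptions of Theorem~\ref{th:bc}, and $(2\nu+1)/(2\nu+2)$ with mixed smoothness $\nu$ and scrambled nets of that order.
\end{corollary}

As in \citet{bc}, a single run yields confidence intervals.

\begin{corollary}\label{cor:ci}
Under the conditions for \eqref{eq:clt}, let $\hat L_n$ be the average of two independent copies $\hat L_n'$ and $\hat L_n''$ of \eqref{eq:Lhat}. Then \eqref{eq:clt} holds with $\sigma_N^2$ replaced by
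\[
\hat\sigma_N^2=\frac1{4N\Zest^2}\sum_{n=1}^N\rho(\theta_n)^2\{\phi(\theta_n)-\phiest\}^2(\hat L_n'-\hat L_n'')^2 .
\]
\end{corollary}

\subsection{Optimality of the exponents}

A method is \emph{non-adaptive} if it draws all its parameter values and input streams from a joint law that does not depend on the simulator. It may then return any function of these inputs and of the simulated datasets. The methods in cases (i), (ii) and (iii)(a) are non-adaptive.

\begin{theorem}\label{th:lower}
For every non-adaptive method, each of the following bounds holds for some jump simulator with $L=1$ and $r=3$.
\begin{enumerate}
\item[(i)] Suppose $b(\theta)$ is estimated from $M$ runs at a fixed $\theta$. The mean square error is at least $M^{-2}/128$ for a simulator with $J=1$. Given $\lambda>0$, it is at least $M^{-1-\lambda/(\lambda+\log2)}/256$ for a simulator with $\EE e^{\lambda J}\le2e^\lambda$.
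\end{enumerate}
In (ii) and (iii), $p$ is uniform on $[0,1]$, $\phi(\theta)=\theta$, and $\phi_\epsilon$ is estimated from $C\ge2$ runs. The simulator has $J=1$ and $1/8\le b\le3/4$.
\begin{enumerate}
\item[(ii)] If the parameter values are deterministic, the root mean square error is at least $c\,C^{-2/3}(\log C)^{-1/3}$ for a simulator whose $b$ is $1$-Lipschitz. Here $c>0$ is absolute.
\item[(iii)] Given $\nu\ge1$, the root mean square error is at least $c_\nu C^{-(2\nu+1)/(2\nu+2)}$ for a simulator whose $b$ is smooth, with its first $\nu$ derivatives bounded by one. Here $c_\nu>0$ depends only on $\nu$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) match the exponents of Corollary~\ref{cor:cost}. Part (i) shows that a single exponential moment does not allow a non-adaptive method to reach the rate of Theorem~\ref{th:main}(iii) uniformly.

\section{Examples}\label{sec:examples}

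\subsection{Closed populations}

Suppose that the horizon is finite and the total rate is bounded uniformly in $\theta$, as for an epidemic in a closed population with a compactly supported prior. Then $J$ is stochastically dominated by a Poisson variable, and Theorem~\ref{th:main}(iii)(a) applies.

\subsection{Lotka--Volterra model}

In the example of \citet[Section 5.2]{bc}, prey births, predations and predator deaths occur at rates $\vartheta_1X_1$, $\vartheta_2X_1X_2$ and $\vartheta_3X_2$. The process starts at $(50,100)$ and is observed at times $2,4,\dots,30$. The parameter is $\theta=(\vartheta_1,\vartheta_2,\vartheta_3)$, the proposal is the prior, and $\Gamma(\mathbf u)=\exp(8\mathbf u-6)$ componentwise.

The rates grow quadratically, so this is a reaction network. If there are $B$ prey births, there are at most $50+B$ predations and $150+B$ deaths, so $J\le3B+200$. For $\vartheta_1\le8$, the variable $50+B$ is dominated by a Yule process of rate $8$ at time $30$, which is negative binomial. Hence $\EE_\theta e^{\lambda J}\le K$ for some $\lambda,K>0$ and all positive $\theta$ with $\vartheta_1\le 8$. Cases (ii) and (iii)(b) therefore apply.

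Assumption (A2) can be verified too. Write $b=\sum_jb_j$, where $b_j$ is the probability of acceptance with exactly $j$ jumps. A path with $j_i$ jumps of type $i$ has density proportional, as a function of $\theta$, to $\prod_i\vartheta_i^{j_i}e^{-\vartheta_iT_i}$. Here $T_i\ge0$ depends only on the path and is bounded for fixed $j$. So $b_j$ is an entire function of $\theta$. If $|\vartheta_i|<e^{\lambda/2}\operatorname{Re}\vartheta_i$ for all $i$ and $\operatorname{Re}\vartheta_1<8$, then
\[
|b_j(\theta)|\le e^{\lambda j/2}\,\PP_{\operatorname{Re}\theta}(J=j)\le Ke^{-\lambda j/2}.
\]
Thus $b$ is analytic on a neighbourhood of the support of the prior. For smooth $\phi$ we may take $\nu$ arbitrarily large in Corollary~\ref{cor:cost}. Posterior moments in this model can therefore be computed with root mean square error $\OO(C^{-1+\tau})$, for any $\tau>0$. This includes $\epsilon=0$, that is, the exact posterior.

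\section{Conclusion}\label{sec:conclusion}

A random number of variates does not confine ABC to the Monte Carlo rate. For jump processes, a design that ignores the jump rates attains the best non-adaptive exponents, and it preserves asymptotic normality and single-run confidence intervals.

The results are asymptotic, and we have not tested the method numerically. The constants are large when trajectories have many jumps, as they do in the Lotka--Volterra example. We measure cost by calls to the simulator, and we need a separate stream for each observation interval. Simulators with continuous output are covered only by Theorem~\ref{th:main}(i), which gives no polynomial gain. Finally, Theorem~\ref{th:lower} does not apply to adaptive methods such as Algorithm~\ref{algo:seq}.

\section{Appendix}

The constant $K$ may change from line to line. Since a binomial probability is at most one,
\begin{equation}\label{eq:binom}
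\binom{j+s}{j}\le2^{\tau j}(1-2^{-\tau})^{-s}\qquad\text{for all }\tau>0 .
\end{equation}

\subsection{Proofs for the ray design}

\subsubsection{Proof of Lemma \ref{lem:box}}

We use two facts from \citet[Theorems 4.28 and 4.6]{nied}.
\begin{itemize}
\item Let $s$ binary $j\times j$ matrices be given. Suppose that, whenever $j_1+\dots+j_s=j-t$, the vectors obtained by taking the first $j_i$ rows of the $i$th matrix for each $i$ are linearly independent. Then the matrices generate a $(t,j,s)$-net in base two.
\item For such a net, the counting error on boxes anchored at the origin is at most $2^t\sum_{i=0}^{s-1}\binom{j-t}{i}$.
\end{itemize}

First let $m=2^j$. Put $n=\binom{j+s}{s}$ and let $t$ be the least integer with $2^t\ge2n$. If $t>j$, any $m$ points have counting error at most $2^t\le4n$. Otherwise draw the matrices uniformly. A given family of $j-t$ rows is dependent with probability less than $2^{-t}$, and there are at most $n$ families. So a $(t,j,s)$-net exists. By Vandermonde's identity its counting error is at most $2^tn\le4n^2$. In both cases \eqref{eq:binom}, applied with $\tau/2$, bounds the error by $K^s2^{\tau j}$.

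For general $m$, take the union of such sets over the binary expansion of $m$, and sum the geometric series. Finally, apply a uniform shift modulo one. A shifted box is a union of at most $2^s$ boxes, and each box is a signed combination of $2^s$ anchored boxes, so the error grows by at most $4^s$. Boxes with other conventions on their faces follow by taking limits. \qed

\subsubsection{Proof of Lemma \ref{lem:cub}}

Consider the uniform law on the product $(\mathbb S^2)^s\subset\mathbb R^{3s}$ of unit spheres. The polynomials of degree at most $D$ in $3s$ variables form a space of dimension $\binom{3s+D}{D}$ that contains the constants. By Carath\'eodory's theorem, some rule with at most that many nodes $\zeta_i=(\zeta_{i1},\dots,\zeta_{is})\in(\mathbb S^2)^s$ and positive weights $\omega_i$ integrates them exactly.

Draw $\xi_1,\dots,\xi_s$ independently and uniformly on $\mathbb S^2$. Define $z(\zeta)_j=(1+\langle\xi_j,\zeta_j\rangle)/2$ and $z_i=z(\zeta_i)$. By Archimedes' theorem, the inner product of a uniform point of $\mathbb S^2$ with a fixed unit vector is uniform on $[-1,1]$. Applied to the $\xi_j$, this shows that each $z_i$ is uniform. For fixed $\xi$, the function $P\circ z$ is a polynomial of degree at most $D$ in $\zeta$. By the same theorem its mean over $(\mathbb S^2)^s$ is $\int P$. \qed

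\subsubsection{Proof of Theorem \ref{th:disc}}

The expected number of heads attached to $(Q,i)$ is $M\pi_{Q,i}=M|Q|\omega_i$, and the allocation is independent of the nodes. For each such head, $v_{Q,i}$ is uniform on $Q$, and $(u,u')$ is uniform and independent of it. Summing over $(Q,i)$ gives \eqref{eq:unbiased}.

Fix a set $A$ of the form \eqref{eq:sets}. For fixed $v$, we have $\Psi(v,u,u')\in A$ if and only if $u\in B$ and $u'_l\le g_l(v)$ for all $l$, where
\[
g_l(v)=G\Big(\frac{\sum_j\log v_{lj}}{\sum_jc_{lj}\log v_{lj}}\Big),
\]
and $g_l=1$ if $c_{l1}=\dots=c_{lk}=0$. This section is a box of volume $|B|g(v)$, where $g=\prod_lg_l$. In particular $\mu(A)=|B|\int g$.

\emph{Step 1: $g$ is analytic, uniformly in $c$.}
Let $I$ be a side of a cell, with midpoint $v_0$. By construction $|I|\le v_0(1-v_0)/3$. For complex $v$ with $|v-v_0|\le|I|$, the number $e=|v/v_0-1|$ is at most $(1-v_0)/3$. Hence
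\[
|\log v-\log v_0|\le\frac{e}{1-e}\le\frac{1-v_0}2\le\frac{|\log v_0|}2 .
\]
So $-\log v$ lies in the convex cone $\{z\ne0:|\arg z|\le\pi/6\}$.

Now let $Q$ be a cell with centre $v^0$. Consider the polydisc centred at $v^0$ whose radii are the side lengths of $Q$. On it, for each $l$ with some $c_{lj}>0$, both $-\sum_j\log v_{lj}$ and $-\sum_jc_{lj}\log v_{lj}$ lie in this cone, because all $c_{lj}\ge0$. Their ratio $z$ has $|\arg z|\le\pi/3$. The function $G$ is entire, and integration along $[0,z]$ gives
\[
|G(z)|\le\int_0^\infty\frac{x^{k-1}e^{-x/2}}{(k-1)!}\,\mathrm dx=2^k .
\]
Thus $g$ is holomorphic on the polydisc and bounded there by $2^s$.

\emph{Step 2: the error across rays.}
For $v\in Q$, apply Cauchy's estimates to $z\mapsto g(v^0+z(v-v^0))$ on $|z|\le2$. The homogeneous Taylor term of degree $j$ is at most $2^{s-j}$ in modulus. So the Taylor polynomial of degree $D$ approximates $g$ on $Q$ within $2^{s-D}\le2^s/M$. The rescaled rule integrates this polynomial exactly and has positive weights. Summing over the cells,
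\begin{equation}\label{eq:across}
\Big|\sum_{Q,i}\pi_{Q,i}\,g(v_{Q,i})-\int g\Big|\le\frac{2^{s+1}}M .
\end{equation}

\emph{Step 3: the error along rays.}
Let $\Sigma=\sum_{Q,i}(M\pi_{Q,i})^\tau$. Consider the heads attached to $(Q,i)$ in step 2 of the algorithm. By Lemma~\ref{lem:box}, the number of them in $A$ differs from $m_{Q,i}|B|g(v_{Q,i})$ by at most $K^{s+L}(M\pi_{Q,i})^\tau$.

The number of heads from step 3 that lie in $A$ belongs to $[0,M_0]$, and so does $\sum(M\pi_{Q,i}-m_{Q,i})|B|g(v_{Q,i})$. Moreover $M_0\le\sum\min(1,M\pi_{Q,i})\le\Sigma$. Together with \eqref{eq:across}, this gives
\[
M\cD\le(K^{s+L}+1)\Sigma+2^{s+1}.
\]
The intervals that form the cells satisfy $\sum_I|I|^\tau=12\sum_{i\ge1}(2^{-i-1}/6)^\tau<\infty$. By \eqref{eq:binom}, $R\le K^sM^\tau$. Hence
\[
\Sigma\le M^\tau R\Big(\sum_I|I|^\tau\Big)^s\le K^sM^{2\tau}.
\]
Since $L\le s$, replacing $\tau$ by $\tau/2$ completes the proof. \qed

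\subsection{Proofs of the upper bounds}

\subsubsection{Proof of Proposition \ref{prop:strat}}

View the acceptance indicator as a function $F$ of the single variate in $(0,1)$. Let $\Pi_M$ be the projection that averages over each of the $M$ intervals. The estimator has mean $\int F=b$, and
\[
M\Var[\tilde L_M]=\int(F-\Pi_MF)^2\le b(1-b).
\]
The integral tends to zero for uniformly continuous $F$, hence by density for every $F\in L^2$. \qed

\subsubsection{Proof of Proposition \ref{prop:ray}}

We first relate jump simulators to the class $\cA$.

\begin{lemma}\label{lem:dec}
Let $\psi\in[0,1]$ be a function of the final record, and fix all variates outside the head. As a function of the head, $\psi\ind\{J<\ell\}$ is a linear combination of at most $(2r^k\ell)^L$ indicators of sets in $\cA$, with coefficients in $[-1,1]$.
\end{lemma}

\begin{proof}
Consider stage $l$, started from a given record $h$. The boxes
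\[
B_e=\prod_{j=1}^kI_{e_j}(he_1\cdots e_{j-1}),\qquad e\in\{1,\dots,r\}^k,
\]
partition the range of $(U_{l1},\dots,U_{lk})$. On $B_e$, the types that the stage would produce with unlimited time are determined, since the later variates are fixed. So are the successive rates $a_1,a_2,\dots$

At least $i\ge1$ events occur if and only if $a_1,\dots,a_i>0$ and $\sum_{j\le i}E_{lj}/a_j\le t_l$. This defines a set $H_i$ of values of $(E_{l1},\dots,E_{lk})$. It is either empty or of the form $\{\sum_{j\le k}c_jE_{lj}\le1\}$ with all $c_j\ge0$. Let $H_0$ be the whole space. Then the indicator that the box is $B_e$ and exactly $i$ events occur is $\ind_{B_e}(\ind_{H_i}-\ind_{H_{i+1}})$.

The pair $(e,i)$ determines the record passed to the next stage. Multiply these indicators over the stages, and sum over the at most $(r^k\ell)^L$ sequences of pairs with $J<\ell$. Each sequence determines $\psi$, and each product expands into $2^L$ signed indicators of sets in $\cA$.
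\end{proof}

Unbiasedness follows from \eqref{eq:unbiased}. Let $F$ be the acceptance indicator. Let $F_1(x)$ and $F_2(x)$ be the conditional expectations of $F\ind\{J<\ell\}$ and $F\ind\{J\ge\ell\}$ given the head $x$.

A run with $J<k$ reads only its head. So the event $\{J<k\}$, and the value of $F$ on it, are determined by the head. By \eqref{eq:unbiased},
\[
\EE\Var[\tilde L_M\mid x_{1:M}]\le\PP_\theta(J\ge k)/(4M).
\]
Next, $\EE[\tilde L_M\mid x_{1:M}]=Y_1+Y_2$, where $Y_i=M^{-1}\sum_mF_i(x_m)$. Apply Lemma~\ref{lem:dec} and integrate over the variates outside the head. This gives
\begin{equation}\label{eq:Y1}
|Y_1-\EE Y_1|\le(2r^k\ell)^L\,\cD .
\end{equation}
Since $0\le Y_2\le1$, we have $\Var[Y_2]\le\EE Y_2\le\PP_\theta(J\ge\ell)$. Theorem~\ref{th:disc} now yields \eqref{eq:var}.

For \eqref{eq:four}, take $\ell=k$. Then $\tilde L_M=Y_1+Y$, where $Y\in[0,1]$ is the proportion of runs that are accepted and have $J\ge k$. We have $\EE(Y-\EE Y)^4\le\Var[Y]\le\EE Y\le\PP_\theta(J\ge k)$. Combine this with \eqref{eq:Y1}. \qed

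\subsubsection{Proof of Proposition \ref{prop:seq}}

There are $T=L\lceil M^\eta\rceil$ steps, hence $MT$ calls. By \eqref{eq:unbiased} and induction, the expected empirical distribution of the states after each step is the exact law of the state. In particular the estimator is unbiased.

Let $S_{m,i}$ be the state of trajectory $m$ after step $i$. Let $\psi_i(S)\in[0,1]$ be the probability that the exact process is accepted, given state $S$ after step $i$. Then
\begin{equation}\label{eq:tele}
M\{\tilde L_M-b(\theta)\}=\sum_{i=1}^T\sum_{m=1}^M\{\psi_i(S_{m,i})-\psi_{i-1}(S_{m,i-1})\}.
\end{equation}

Put $\ell=\lceil M^{\eta'}\rceil$ with $\eta'=\eta/\{2\max(A,rL)\}$. Call a state \emph{good} if each of its positions is reachable in fewer than $\ell$ jumps. At each step there are at most $\ell^{rL}=\OO(M^{\eta/2})$ good states. The exact process is in a state that is not good with probability at most $\PP_\theta(J\ge\ell)$, which is $\OO(M^{-5})$ by Markov's inequality.

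To make $k$ jumps in one step, a trajectory needs $k$ holding times no longer than the step. From a good state, this has probability at most
\[
\beta=\big\{A(\ell+k)^AM^{-\eta}\max_lt_l\big\}^k=\OO(M^{-k\eta/2})=\OO(M^{-5}).
\]

Consider a group of $m$ trajectories in a good state $S$ before step $i$. By the Markov property, $\psi_{i-1}(S)$ is the mean of $\psi_i$ after one exact step from $S$. Split $\psi_i$ according to whether the step has fewer than $k$ jumps. The first part depends only on the head. Apply Lemma~\ref{lem:dec} to it, with one stage and truncation at $k$, and use Theorem~\ref{th:disc} with $\tau=\eta/2$. The contribution of the group to \eqref{eq:tele} is then at most
\[
KM^{\eta/2}+m\beta+\#\{\text{trajectories of the group with at least $k$ jumps in the step}\}
\]
in modulus. A trajectory whose state is not good contributes at most one.

Summing over groups and steps gives $|\tilde L_M-b(\theta)|\le KM^{-1+2\eta}+Y$, where $Y\ge0$ and
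\[
\EE Y\le T\{2\beta+\PP_\theta(J\ge\ell)\}=\OO(M^{-4}).
\]
As $|\tilde L_M-b(\theta)|\le1$, we may replace $Y$ by $\min(Y,1)$, whose fourth moment is at most $\EE Y$. All constants are free of $\theta$. \qed

\subsubsection{Proof of Theorem \ref{th:main}}

\emph{Step 1: the likelihood estimates.}
Let $\bar V=\EE[N^{-1}\sum_nV(\theta_n)]$. In case (i), Proposition~\ref{prop:strat} and \eqref{eq:V} give $V\le b(1-b)/M$. If $\theta_n\sim q$ and $M\to\infty$, dominated convergence gives $M\bar V\to0$.

In case (ii), use \eqref{eq:var} with $\tau=1/4$, $\ell=1+\lceil(2/\lambda)\log M\rceil$ and $\eta\log K\le1/4$. Its three terms are $\OO(M^{-1-\lambda\eta})$, $\OO(M^{-5/4}\ell^{2L})$ and $\OO(M^{-2})$. Hence $\sup_\theta V=\OO(M^{-1-\gamma})$ with $\gamma=\min(\lambda\eta,1/5)$.

In case (iii) we may decrease $\tau$ so that $\tau<1$ and $2\tau\kappa<1$. We claim that
\begin{equation}\label{eq:L4}
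\sup_\theta\|\hat L-b(\theta)\|_4=\OO(M^{-1+\tau/2}).
\end{equation}
In case (a), use \eqref{eq:four} with $\tau/4$ in place of $\tau$, take $\eta\log K\le\tau/4$, and bound $\PP_\theta(J\ge k)$ by the exponential moment of order $4/\eta$. In case (b), use Proposition~\ref{prop:seq} with $\eta\le\tau/4$. The extra run in \eqref{eq:Lhat} adds at most $1/M$. This proves \eqref{eq:L4}, and in particular $\sup_\theta V=\OO(M^{-2+\tau})$.

\emph{Step 2: the mean square error.}
Put $a_n=\rho(\theta_n)\bar\phi(\theta_n)$, $X_n=a_n\{\hat L_n-b(\theta_n)\}$ and $A_N=N^{-1}\sum_na_n\hat L_n$. We have $\int\bar\phi fq=0$ and $\kappa<\alpha-1/2$, so (A2) gives
\begin{equation}\label{eq:lin}
\Big\|A_N-\frac1N\sum_nX_n\Big\|_2=o(N^{-1/2}M^{-1}).
\end{equation}
Given $\theta_{1:N}$, the $X_n$ are independent and centred. Therefore $\EE A_N^2\le K\bar V/N+o(N^{-1}M^{-2})$. The same argument gives the same bound for $\EE(\Zest-Z)^2$. As in \citet{agapiou}, write
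\[
Z(\phiest-\phi_\epsilon)=A_N+(\phiest-\phi_\epsilon)(Z-\Zest).
\]
This identity also holds when $\Zest=0$, and $|\phiest-\phi_\epsilon|\le2\sup|\phi|$. Hence $\mathcal E_N\le K\bar V/N+o(N^{-1}M^{-2})$. Also $\EE\sigma_N^2\le K\bar V$. Step 1 now gives the stated bounds.

\emph{Step 3: asymptotic normality.}
Let $s_N^2=\sum_na_n^2V(\theta_n)=NZ^2\sigma_N^2$. By \eqref{eq:V} and (A3), $s_N>0$ with probability tending to one, and $s_N^{-2}=\OO_P(M^2/N)$. Consider the Lyapunov ratio
\[
\Lambda_N=s_N^{-4}\sum_n\EE[X_n^4\mid\theta_{1:N}].
\]
The $X_n$ are bounded, so $\Lambda_N\le Ks_N^{-2}$. This tends to zero in probability when $\kappa<1/2$. In case (iii), \eqref{eq:L4} gives $\Lambda_N=\OO_P(M^{2\tau}/N)=o_P(1)$ without that restriction.

Apply Lyapunov's theorem conditionally on the parameters, along subsequences on which $\Lambda_N\to0$ almost surely. It follows that $\sum_nX_n/s_N\cvl\mathcal N(0,1)$. By \eqref{eq:lin}, $NA_N/s_N$ has the same limit. Finally $\Zest\to Z$ in probability, and when $\Zest>0$ the left side of \eqref{eq:clt} equals $(Z/\Zest)NA_N/s_N$. Slutsky's theorem concludes. \qed

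\subsubsection{Proofs of Corollaries \ref{cor:cost} and \ref{cor:ci}}

For Corollary~\ref{cor:cost}, take $M=\lfloor N^\kappa\rfloor$ and apply Theorem~\ref{th:main}(iii) with some $\tau'>0$. The error is $\OO(N^{-1/2-\kappa+\kappa\tau'/2})$, and $C=\OO(N^{1+\kappa+\kappa\eta})$. As $\kappa\uparrow\alpha-1/2$ and $\tau',\eta\downarrow0$, the ratio of the exponents tends to $-\alpha/(\alpha+1/2)$.

For Corollary~\ref{cor:ci}, the proof of Theorem~\ref{th:main} applies to the average of two copies, with $V$ halved. Put $D_n=(\hat L_n'-\hat L_n'')/2$. Given the parameters, $a_nD_n$ has the same second and fourth moments as $X_n$. So $s_N^{-2}\sum_na_n^2D_n^2$ has conditional mean one and conditional variance at most $\Lambda_N$, and it tends to one in probability. Replacing $\phi_\epsilon$ by $\phiest$ in $a_n$ changes $(\sum_na_n^2D_n^2)^{1/2}$ by at most
\[
KN^{1/2}|\phiest-\phi_\epsilon|=\OO_P(\sigma_N)=o_P(s_N).
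\]
Hence $\hat\sigma_N/\sigma_N\to1$ in probability. \qed

\subsection{Proof of the lower bounds}

We prove Theorem~\ref{th:lower}. All simulators below have $t_1=\infty$ and rate one until they stop. Their dataset is a single bit, the acceptance indicator. In each part we draw the simulator at random. A lower bound on the average risk then holds for at least one realisation.

\subsubsection{Part (i)}

Let $j\ge0$ satisfy $2^j\le M$, and put $n=\lceil2M/2^j\rceil$, so that $2M\le n2^j\le4M$. Choose one of $n$ equal subintervals of $[0,1]$ uniformly, and a table of $2^j$ independent fair bits. The simulator rejects if its first uniform variate lies outside the subinterval. Otherwise it makes $j$ fair binary choices and returns the corresponding entry of the table.

Reveal the subinterval to the method. On average $M/n\le2^{j-1}$ runs fall in it, so on average at least $2^{j-1}$ entries are not read. Each unread entry adds $(n2^j)^{-2}/4$ to the conditional variance of $b$. The average risk is therefore at least $2^j/(128M^2)$.

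Taking $j=0$ gives the first claim. For the second, take $j=\lfloor\log M/(\lambda+\log2)\rfloor$. Then $\EE e^{\lambda J}\le e^\lambda(1+e^{\lambda j}/n)\le2e^\lambda$ and $2^j\ge M^{\log2/(\lambda+\log2)}/2$. \qed

\subsubsection{Part (ii)}

Let the distinct parameter values $\theta_i$ be used $m_i$ times, with $\sum_im_i=C$. Fix an integer $n\ge1$. Let $H$ be the set of those $\theta_i$ with $m_i>C/n$; it has at most $n$ elements. Put
\[
\Delta=\frac1{24n},\qquad g(\theta)=\min\big\{\Delta,\operatorname{dist}(\theta,[0,3/4]\cup H)\big\}.
\]
Then $g=\Delta$ on a subset of $[3/4,1]$ of measure at least $1/4-(2n+1)\Delta\ge1/8$. For $\beta\in[1/4,1/2]$ consider the two hypotheses $b=\beta$ and $b=\beta+g$. Their posterior means differ by at least $\Delta/32$.

Under either hypothesis, the simulator accepts when its first uniform variate lies in $[W(\theta),W(\theta)+b(\theta))$. The $W(\theta_i)$ are independent and uniform on $[0,1/4]$, and $W=0$ elsewhere. Condition on the streams. The $m_i$ variates used at $\theta_i$ cut $[0,1]$ into at most $m_i+1$ intervals. Almost surely, the outputs at $\theta_i$ are determined by the intervals $I$ and $I'$ that contain $W(\theta_i)$ and $W(\theta_i)+b(\theta_i)$. If $b(\theta_i)=x$, the pair $(I,I')$ has probability
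\[
P(x)=4\,\big|[0,1/4]\cap I\cap(I'-x)\big| .
\]
As a function on $\mathbb R$, $P$ is unimodal, $4$-Lipschitz, compactly supported and at most one.

Write $\sqrt P=P_1+P_2$ with $P_1=\min(\sqrt P,\sqrt\Delta)$. The function $P_1$ takes values in $[0,\sqrt\Delta]$ and has total variation at most $2\sqrt\Delta$. Also
\[
\int(P_2')^2\le\int_{\{P>\Delta\}}\frac{|P'|}{P}\le2\log(1/\Delta).
\]
Therefore, for $0\le u\le\Delta$,
\[
\int\big\{\sqrt{P(x+u)}-\sqrt{P(x)}\big\}^2\mathrm dx\le4\Delta^2+4\Delta^2\log(1/\Delta)\le8\Delta^2\log(1/\Delta).
\]

The squared Hellinger distance $\int(\sqrt{\mathrm d\PP_0}-\sqrt{\mathrm d\PP_1})^2$ is subadditive over independent coordinates and does not increase under measurable maps. The values in $H$ contribute nothing, and the others satisfy $\sum(m_i+1)^2\le4C^2/n$. Average over the streams and over $\beta\in[1/4,1/2]$. For some $\beta$, the squared Hellinger distance between the two joint laws of streams and outputs is at most
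\[
128\,(C^2/n)\,\Delta^2\log(1/\Delta)\le C^2n^{-3}\log(24n).
\]
This is at most $1/4$ for $n=\lceil K(C^2\log C)^{1/3}\rceil$, with $K$ a large absolute constant. The total variation distance is then at most $1/2$. So, under one of the hypotheses, the error is at least $\Delta/64$ with probability at least $1/4$. \qed

\subsubsection{Part (iii)}

Let $\chi\not\equiv0$ be a smooth function supported in $(0,1)$ with $0\le\chi\le1$. The functions $\chi_i(\theta)=\chi(4n\theta-3n-i+1)$, $1\le i\le n$, have disjoint supports in $(3/4,1)$. Draw $\beta$ uniformly on $[1/4,1/2]$ and independent fair signs $\xi_i$, and put
\[
b(\theta)=\beta+\Delta\sum_{i=1}^n\xi_i\{\chi_i(\theta)-\chi_i(1-\theta)\},\qquad\Delta=c'n^{-\nu}.
\]
Choose $c'\in(0,1/8]$, depending only on $\nu$ and $\chi$, so that the first $\nu$ derivatives of $b$ are bounded by one. The simulator accepts when its first uniform variate $U$ is less than $b(\theta)$. Since $\int b=\beta$,
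\[
\phi_\epsilon=\frac12+\frac{2\Delta}\beta\sum_{i=1}^n\xi_i\int(\theta-\tfrac12)\chi_i(\theta)\,\mathrm d\theta .
\]
Each sign has a coefficient of at least $c''\Delta/n$, with $c''=\int\chi/4$.

Reveal $\beta$ to the method. The output of a run with $|U-\beta|>\Delta$ does not depend on the signs. Any other run depends on at most one sign, determined by its parameter value. The expected number of these other runs is at most $8\Delta C$, which is at most $n/2$ for $n=\lceil(2C)^{1/(\nu+1)}\rceil$. On average at least $n/2$ signs therefore remain independent of everything observed. The average risk is at least $(n/2)(c''\Delta/n)^2$, which is of order $C^{-(2\nu+1)/(\nu+1)}$. \qed

\end{document}
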